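# Approximability of Cost-Optimal Caching for D2D Networks with User Mobility: Nearly Matching Lower and Upper Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deng, Ahani, Fan, and Yuan introduced the cost-optimal caching problem (COCP) for device-to-device (D2D) networks with mobile users and proved it NP-hard. We determine its best polynomial-time approximation ratio to within an additive one. Let $\rho>1$ be the price of a segment from the network divided by the price of a segment from another user. For every fixed $\rho$ and $\epsilon>0$, approximating COCP within $\rho-\epsilon$ is NP-hard, even with equal caches of constant size and a constant number of files. The reduction uses user-dependent request probabilities, as the model allows, and its analysis rests on the density Hales–Jewett theorem. Conversely, a deterministic algorithm achieves ratio $\rho+1+\epsilon$. Its running time is polynomial in the input length, the number of segments needed to recover a file, and the mean numbers of contacts. The threshold is exactly $\rho$ if users stop collecting once they can recover the file, or if users who can meet never request a common file.

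## I. Introduction

### A. Motivations

Mobile users who cache coded segments can serve one another when they meet, and so avoid expensive downloads from the network. In the model of Deng et al. [1], a segment costs $\delta_\text{D}$ over a D2D link and $\delta_\text{N}$ from the network, and COCP asks for the placement of least expected cost. The main theorem of [1] is that COCP is NP-hard. This concerns exact solutions, and it leaves two questions open:

- How close to the minimum cost can an efficient algorithm be guaranteed to come?
- If mobility can remove almost all network traffic, can an efficient algorithm always remove a fixed fraction of it?

We answer the first question up to an additive one in the ratio. The answer to the second is no, unless P = NP.

### B. Existing Studies

The relevant studies fall into two groups.

The first group deals with caching. Besides the hardness proof, [1] gave an integer program that bounds the optimum from below, and a mobility aware user-by-user (MAUU) heuristic. Their accuracy was assessed by simulation. The study in [2] carried the lower bound over to delay minimization. In [3], a greedy $1/2$-approximation was obtained for the data offloading ratio. In [4], a cost objective was converted into a submodular maximization problem, which was approximated within $1/(4+\epsilon)$. Guarantees of this type concern the gain from caching and do not bound the ratio for the cost. The need for guarantees on the cost itself was pointed out in [5] for a routing model. Constant ratios for the cost are known when access costs form a metric [6], [7], a structure that COCP lacks.

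The second group deals with abstract covering problems. Feige [8] proved that $1-1/e$ is the optimal ratio for maximum coverage. Tight ratios governed by the Poisson distribution were later found for concave coverage [9] and for congestion costs [10]. In the hard instances of maximum coverage, one can still efficiently cover all but a $1/e$ fraction of the demand. For COCP, this would suggest a ratio near $1+\rho/e$, where $\rho=\delta_\text{N}/\delta_\text{D}$. We show that the correct leading term is $\rho$.

The closest work is [1]. We know of no earlier approximation threshold or polynomial-time worst-case guarantee for COCP.

Several of our tools are borrowed. Showing that one solution can have the right density on only a few of many tests is the theme of the hardness proofs for unique coverage [11], [12]. Extracting a strategy for a game from a combinatorial line goes back to Verbitsky [13]; see also [14]. Our algorithm uses the round-or-cut technique of [15] and the pipage rounding of [16].

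### C. Our Contributions

First, we prove that it is NP-hard to tell whether D2D contacts can remove almost all, or almost none, of the network traffic that remains after optimal local caching (Theorem 1). Hence, for every fixed $\rho>1$, COCP is NP-hard to approximate within $\rho-\epsilon$ (Theorem 2).

Second, for every $\rho\ge1$ we give a deterministic $(\rho+1+\epsilon)$-approximation (Theorem 3). Its running time is polynomial in the input length, the recovery thresholds, and the mean numbers of contacts.

Third, we show that the threshold is exactly $\rho$ when users stop collecting upon recovery, and also when users who can meet have no requested file in common (Theorem 4). For unrestricted COCP, the gap between $\rho$ and $\rho+1$ remains open.

Section II recalls the model, and Section III proves the hardness results. Sections IV and V develop the algorithm. Section VI gives the exact thresholds and a comparison, and Section VII concludes.

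## II. System Model

### A. System Scenario

We use the model of [1]. The set $\mathcal U$ contains $U$ users, and user $i$ has room for $C_i$ segments. During a period $T_\text{D}$, users $i$ and $j$ meet $M_{ij}$ times. The variable $M_{ij}$ is Poisson with mean $\lambda_{ij}T_\text{D}\ge0$, independently for different pairs. One contact carries at most $B$ segments, where $B$ is a positive integer.

### B. Caching Placement

The set $\mathcal F$ contains $F$ files. File $f$ has $S^f_\text{max}$ coded segments, and any $k_f$ of them recover it ($k_f$ is written $S^f_\text{rec}$ in [1]). User $i$ requests $f$ with probability $P_{fi}$ and stores $x_{fi}$ of its segments.

We call an instance *separated* if there are no users $i\ne j$ and file $f$ for which $\lambda_{ij}$, $P_{fi}$, and $P_{fj}$ are all positive.

### C. Cost Model

Write $z^+=\max(z,0)$. When user $i$ requests $f$, the numbers of segments received from other users and from the network are
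$$
D_{fi}=\sum_{j\ne i}\min(BM_{ij},x_{fj}),\qquad N_{fi}=(k_f-x_{fi}-D_{fi})^+ .
$$
Define
$$
D(\mathbf x)=\frac1U\sum_{i,f}P_{fi}\,\mathrm E D_{fi},\qquad
N(\mathbf x)=\frac1U\sum_{i,f}P_{fi}\,\mathrm E N_{fi},\qquad
R(\mathbf x)=\frac1U\sum_{i,f}P_{fi}(k_f-x_{fi})^+ .
$$
Thus $R(\mathbf x)$ is the network traffic that would arise without any contacts. The expected cost is
$$
\Delta(\mathbf x)=\delta_\text{D}D(\mathbf x)+\delta_\text{N}N(\mathbf x).
$$
Throughout, $\delta_\text{N}\ge\delta_\text{D}>0$ and $\rho=\delta_\text{N}/\delta_\text{D}$.

## III. Problem Formulation and Complexity Analysis

### A. Problem Formulation

COCP is the problem
$$
\min_{\mathbf x}\ \Delta(\mathbf x)\quad\text{s.t.}\quad \sum_f x_{fi}\le C_i\ \ (i\in\mathcal U),\quad \sum_i x_{fi}\le S^f_\text{max}\ \ (f\in\mathcal F),\quad x_{fi}\in\mathbb N. \tag{1}
$$
Let $\Delta^*$ be its optimum, and let $R^*$ be the minimum of $R(\mathbf x)$ under the same constraints.

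All input numbers are rational. For an algorithm, *polynomial time* means polynomial in the input length, $\max_f k_f$, and $\max_{i,j}\lambda_{ij}T_\text{D}$. The running times in [1] also depend on the numerical values of the $k_f$. Both maxima are bounded by constants in our hard instances, so the hardness results hold under this convention too.

### B. Complexity Analysis

**Theorem 1.** Fix $\epsilon\in(0,1)$ and $B\ge1$. For COCP instances with $R^*>0$, it is NP-hard to distinguish the following cases:

- (a) some feasible $\mathbf x$ has $D(\mathbf x)\le R^*$ and $N(\mathbf x)\le\epsilon R^*$;
- (b) every feasible $\mathbf x$ has $N(\mathbf x)\ge(1-\epsilon)R^*$.

This holds for separated instances in which $\lambda_{ij}T_\text{D}\le1$, all $C_i$ are equal, all $k_f$ are equal, and $C_i$, $k_f$, and $F$ depend only on $\epsilon$.

*Proof:* We reduce from Label Cover. An instance is a bipartite graph with sides $V$ and $W$, regular on each side, with alphabets $\Sigma$ and $\Pi$ and a map $\pi_{vw}:\Sigma\to\Pi$ for each edge. A labeling $\sigma$ assigns elements of $\Sigma$ to $V$ and elements of $\Pi$ to $W$. It satisfies the edge $vw$ if $\pi_{vw}(\sigma(v))=\sigma(w)$. The *value* of the instance is the largest fraction of edges that one labeling satisfies. We use two known results.

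**Fact 1** ([17], [18]; see [8] for regularity). For each $\xi>0$ there are fixed alphabets, with $|\Pi|\ge2$, for which it is NP-hard to distinguish value $1$ from value at most $\xi$.

A *combinatorial line* in $\{0,1,2\}^m$ is a triple of words $s^0,s^1,s^2$ that agree outside a nonempty set $H$ of coordinates, with $s^r$ equal to $r$ throughout $H$.

**Fact 2** (density Hales–Jewett theorem [19], [20]). For each $\eta>0$ there is an $m\ge2$ such that every subset of $\{0,1,2\}^m$ of size at least $\eta3^m$ contains a combinatorial line.

Set $k=\lceil4/\epsilon^2\rceil$ and $\eta=\epsilon/(9k)$. Take $m$ from Fact 2, and take an instance from Fact 1 with
$$
\xi=\left(\frac{\eta^4}{2\cdot4^m}\right)^2 .
$$

*Step 1: Types, questions, and answers.* A *type* is a pair $t=(v,\ell)\in V^m\times\Sigma^m$, and a *shape* is a word $s\in\{0,1,2\}^m$. A *question* of shape $s$ is an $m$-tuple whose $h$th entry is blank if $s_h=0$, a vertex of $V$ if $s_h=1$, and a vertex of $W$ if $s_h=2$. Let $n_q$ be the number of questions that have the same shape as $q$. The expectation $\mathrm E_q$ refers to a uniform shape, followed by a uniform question of that shape. An *answer* is an element of $A=\Pi^m$.

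Given a type $(v,\ell)$, choose a uniform neighbor $w_h$ of $v_h$, independently for each $h$. The *view* of shape $s$ is the following question and answer $(q,a)$:

- $q_h$ is blank, $v_h$, or $w_h$ when $s_h$ is $0$, $1$, or $2$, respectively;
- $a_h=\pi_{v_hw_h}(\ell_h)$ if $s_h=2$, and $a_h$ is a fixed default element of $\Pi$ otherwise.

Let $K(q,a\mid t)$ be the probability that the view with the shape of $q$ equals $(q,a)$. For every type $t$,
$$
\mathrm E_q\sum_a n_qK(q,a\mid t)=1. \tag{2}
$$
For a nonnegative function $y$ on types, put $|y|=\sum_ty(t)$ and
$$
d_y(q,a)=n_q\sum_t y(t)K(q,a\mid t).
$$
By (2), $\mathrm E_q\sum_ad_y(q,a)=|y|$. The next lemma, proved in Appendix A, is the core of the reduction.

**Lemma 1.**

(i) If the value is $1$, there is a set $\mathcal T$ of $|V|^m$ types whose uniform distribution $y$ has the following property. Each question $q$ has an answer $a^*(q)$ with $d_y(q,a^*(q))=1$, and $d_y(q,a)=0$ for all other answers.

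(ii) If the value is at most $\xi$, then every $y\ge0$ satisfies
$$
\mathrm E_q\sum_a d_y(q,a)\,\mathbf 1\{\eta\le d_y(q,a)\le1/\eta\}\le2\eta|y|. \tag{3}
$$

In the instance below, $kd_y$ is the rate at which a user meets holders of a file. In case (ii), nearly all of this supply is either too thin to rely on or concentrated on very few users.

*Step 2: The caching instance.* Let $L=|A|\ge4$ and $F_0=\lceil L/\eta\rceil$. The files are $0,1,\dots,F_0$. Every file has $k_f=k$, every cache has size $(L-1)k$, and $T_\text{D}=1$. There are two kinds of users.

- *Requesters.* For each question $q$ and each injection $\phi:A\to\{1,\dots,F_0\}$, create $(|V||W|)^m/n_q$ requesters of kind $(q,\phi)$. Each of them requests each file $\phi(a)$ with probability $1/L$. Let $U_\text{r}$ be the total number of requesters.
- *Helpers.* For each $g\in\{1,\dots,F_0\}$ and each type $t$, create $G=k^2U_\text{r}$ helpers of group $g$ and type $t$. Helpers request only file $0$.

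For a uniformly random requester, $q$ is distributed as in $\mathrm E_q$, and $\phi$ is uniform and independent of $q$.

Put $n=G|V|^m$. Set $S^f_\text{max}=2n$ for $f\ge1$, and let $S^0_\text{max}$ be $k$ times the number of helpers. For each answer $a$, a requester of kind $(q,\phi)$ meets each helper of group $\phi(a)$ and type $t$ at rate
$$
\lambda=\frac{k\,n_q}{n}\,K(q,a\mid t). \tag{4}
$$
All other rates are zero. Since $n_q\le U_\text{r}$, every rate is at most $1/k$. The instance is separated. It is built in polynomial time, because $k$, $m$, $F_0$, and the alphabets are constants.

A requester wants $Lk$ segments in total and can store $(L-1)k$. Hence every feasible placement satisfies
$$
\sum_a(k-x_{\phi(a),i})^+\ge k\quad\text{for each requester } i \text{ of kind }(q,\phi). \tag{5}
$$
Suppose that each requester stores $k$ segments of each of $L-1$ of its files, and each helper stores $k$ segments of file $0$. This gives equality in (5), and it uses at most $kU_\text{r}\le n$ segments of each file $f\ge1$. Therefore
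$$
R^*=\frac{kU_\text{r}}{LU}.
$$

*Step 3: Value $1$ implies (a).* Use the placement just described, and let a requester of kind $(q,\phi)$ omit the file $\phi(a^*(q))$. In addition, each helper of group $g$ with type in $\mathcal T$ stores one segment of file $g$. This adds $n$ segments of each file $g\ge1$, and $k+1\le(L-1)k$. The placement is thus feasible.

Helpers have no traffic, because they hold file $0$ and meet nobody else who does. By (4), a requester of kind $(q,\phi)$ meets holders of $\phi(a)$ at total rate $kd_y(q,a)$, with $y$ as in Lemma 1(i). This rate is zero for the files it stores and $k$ for the omitted file $f$.

For that file, $D_{fi}$ is a sum of independent Bernoulli variables with means $1-e^{-\lambda}\in[\lambda(1-1/k),\lambda]$. Its mean lies in $[k-1,k]$, and its variance is at most $k$. Consequently
$$
\mathrm ED_{fi}\le k,\qquad \mathrm E(k-D_{fi})^+\le1+\sqrt k\le\epsilon k .
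$$
Multiplying by $U_\text{r}/(LU)$ gives (a).

*Step 4: Value at most $\xi$ implies (b).* Fix a feasible $\mathbf x$, and say that user $j$ *holds* $f$ if $x_{fj}\ge1$. For $f\ge1$, let $y_f(t)$ be $1/n$ times the number of helpers of group $f$ and type $t$ that hold $f$. The segment budget gives $|y_f|\le2$.

Consider a requester $i$ of kind $(q,\phi)$, and put $d_{ia}=d_{y_{\phi(a)}}(q,a)$. It meets holders of $\phi(a)$ in group $\phi(a)$ at total rate $kd_{ia}$. Let $\beta_{ia}$ be the total rate at which it meets holders of $\phi(a)$ in other groups. Then
$$
p_{ia}:=\Pr(D_{\phi(a),i}\ge1)\le\min(1,kd_{ia})+\beta_{ia}.
$$

We first bound the terms $\beta_{ia}$. Write $\mathrm E_i$ for the average over requesters. Suppose that a helper of group $g$ holds a file $f\notin\{0,g\}$. For each answer $a'$, the probability that $\phi(a')=g$ and $f$ lies in the range of $\phi$ is $(L-1)/(F_0(F_0-1))$. By (2) and (4), this helper and file contribute $k/n$ times that probability to $\mathrm E_i\sum_a\beta_{ia}$. There are at most $2nF_0$ such pairs, so
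$$
\mathrm E_i\sum_a\beta_{ia}\le\frac{2k(L-1)}{F_0-1}\le\frac{2kL}{F_0}\le2k\eta. \tag{6}
$$

Next, $\min(1,kd)$ is at most $k\eta$ when $d<\eta$, and at most $\eta d$ when $d>1/\eta$. Hence
$$
\max_ap_{ia}\le k\eta+\sum_a\Big(kd_{ia}\mathbf 1\{\eta\le d_{ia}\le1/\eta\}+\eta d_{ia}+\beta_{ia}\Big).
$$
Each $\phi(a)$ is uniform and independent of $q$. Thus, for any function $\psi$,
$$
\mathrm E_i\sum_a\psi(d_{ia})=\frac1{F_0}\sum_{f=1}^{F_0}\mathrm E_q\sum_a\psi\big(d_{y_f}(q,a)\big).
$$
Using (2), (3), (6), and $|y_f|\le2$, we obtain
$$
\mathrm E_i\max_ap_{ia}\le k\eta+4k\eta+2\eta+2k\eta\le9k\eta=\epsilon .
$$
A requester that meets no holder of a file downloads all its missing segments from the network. By (5),
$$
N(\mathbf x)\ge\frac{U_\text{r}}{LU}\,\mathrm E_i\sum_a(k-x_{\phi(a),i})^+(1-p_{ia})\ge\frac{kU_\text{r}}{LU}\Big(1-\mathrm E_i\max_ap_{ia}\Big)\ge(1-\epsilon)R^* .
$$
This is (b). $\square$

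**Theorem 2.** Fix prices with $\rho>1$, an integer $B\ge1$, and $\epsilon\in(0,\rho-1]$. Approximating COCP within $\rho-\epsilon$ is NP-hard, even on separated instances with equal caches of constant size and a constant number of files. If the prices are part of the input, no constant ratio is achievable in polynomial time unless P = NP.

*Proof:* Apply Theorem 1 with parameter $\epsilon'$. In case (a), $\Delta^*\le(\delta_\text{D}+\epsilon'\delta_\text{N})R^*$. In case (b), $\Delta^*\ge(1-\epsilon')\delta_\text{N}R^*$. The quotient $\rho(1-\epsilon')/(1+\epsilon'\rho)$ exceeds $\rho-\epsilon$ for small $\epsilon'$. The last claim follows by taking $\rho$ large. $\square$

## IV. Lower Bound Approximation Approach

The D2D traffic is concave in the placement, so relaxing the integrality in (1) does not give a convex program. Instead, we bound the cost of each request from below by a family of linear inequalities.

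In Sections IV and V, scale the prices so that $\delta_\text{D}=1$ and $\delta_\text{N}=\rho$. Lowering an entry $x_{fj}>k_f$ to $k_f$ changes no $N_{fi}$ and increases no $D_{fi}$, so we require $x_{fj}\le k_f$. Let $\mathcal X$ be the polytope of real $\mathbf x$ that satisfy $0\le x_{fi}\le k_f$ and the two families of inequalities in (1). Define
$$
\mu_{fij}=\min(BM_{ij},k_f),\qquad \mu_{fi}(J)=\sum_{j\in J}\mu_{fij}.
$$
The cost of the request $(f,i)$ depends on the contacts only through the independent variables $\mu_{fij}$, $j\ne i$. In Lemmas 2 and 3, these may have any explicitly given rational distributions on $\{0,\dots,k_f\}$. Appendix B returns to Poisson contacts.

For $\mathbf x\in\mathcal X$, let
$$
J_{fi}(\mathbf x)=\Big\{j\ne i:\ x_{fj}\ge\frac{k_f}{\rho+1}\Big\},
$$
$$
\Psi(\mathbf x)=\frac1U\sum_{i,f}P_{fi}\,\mathrm E\max\big\{(\rho+1)(k_f-x_{fi}),\ \mu_{fi}(J_{fi}(\mathbf x))\big\}.
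$$

**Lemma 2.** One can compute in polynomial time a number $\Gamma\le\Delta^*$ and a point $\mathbf x\in\mathcal X$ with $\Psi(\mathbf x)\le(\rho+1)\Gamma$.

*Proof:* Let $\mathbf x\in\mathcal X$ be integral. Since $\rho\ge1$, the cost $D_{fi}+\rho N_{fi}$ is at least $k_f-x_{fi}$. It is also at least $D_{fi}$, and concavity gives $\min(BM_{ij},x_{fj})\ge\mu_{fij}x_{fj}/k_f$.

Take $J\subseteq\mathcal U\setminus\{i\}$ and an integer $\theta\in[0,(\rho+1)k_f]$. Use the first bound when $\mu_{fi}(J)\le\theta$, and the second otherwise. Then $z_{fi}=\mathrm E(D_{fi}+\rho N_{fi})$ satisfies
$$
z_{fi}\ge\Pr\big(\mu_{fi}(J)\le\theta\big)(k_f-x_{fi})+\sum_{j\in J}\mathrm E\big[\mu_{fij}\mathbf 1\{\mu_{fi}(J)>\theta\}\big]\frac{x_{fj}}{k_f}. \tag{7}
$$
The coefficients of any one such inequality can be computed in polynomial time by convolution.

Let $\mathcal P_\Gamma$ be the polytope of pairs $(\mathbf x,\mathbf z)$ that satisfy all inequalities (7) and
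$$
\mathbf x\in\mathcal X,\qquad 0\le z_{fi}\le(U+\rho)k_f,\qquad \frac1U\sum_{i,f}P_{fi}z_{fi}\le\Gamma. \tag{8}
$$
It is nonempty whenever $\Gamma\ge\Delta^*$.

Call $(\mathbf x,\mathbf z)$ *acceptable* if it satisfies (8) and, for each $(f,i)$, the single inequality (7) with
$$
J=J_{fi}(\mathbf x),\qquad\theta=\lfloor(\rho+1)(k_f-x_{fi})\rfloor .
$$
Here $x_{fj}/k_f\ge1/(\rho+1)$ for $j\in J$, and $\mu_{fi}(J)$ is an integer. That inequality therefore gives
$$
(\rho+1)z_{fi}\ge\mathrm E\max\{(\rho+1)(k_f-x_{fi}),\ \mu_{fi}(J)\}.
$$
Hence an acceptable point has $\Psi(\mathbf x)\le(\rho+1)\Gamma$.

Given a separation oracle for a rational polytope whose defining inequalities each have polynomial length, the ellipsoid method finds a point in it or establishes emptiness in polynomial time [21, Ch. 6]. Run it on $\mathcal P_\Gamma$. If a queried point is acceptable, stop. Otherwise, return an inequality that the test found violated. Every inequality returned is valid for $\mathcal P_\Gamma$, and every point of $\mathcal P_\Gamma$ is acceptable. So the run either yields an acceptable point or proves that $\Delta^*>\Gamma$.

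Let $Z$ be a common denominator of $\rho$, the $P_{fi}$, and the point probabilities of the $\mu_{fij}$. The cost of every integral placement is a multiple of $\zeta=1/(UZ^{U+1})$. Perform bisection over the multiples of $\zeta$ in $[-\zeta,\Delta(\mathbf 0)]$. Keep the lower end strictly below $\Delta^*$, and keep an acceptable point for the upper end. After polynomially many steps, the upper end $\Gamma$ satisfies $\Gamma-\zeta<\Delta^*$, and hence $\Gamma\le\Delta^*$. $\square$

## V. Threshold-and-Round Algorithm

### A. Rounding a Fractional Placement

**Lemma 3.** Given a rational $\mathbf x\in\mathcal X$, one can compute in polynomial time a feasible placement $\hat{\mathbf x}$ with $\Delta(\hat{\mathbf x})\le\Psi(\mathbf x)$.

*Proof:* For $\mathbf u\in\mathcal X$, round each entry independently to its floor or ceiling, preserving its mean. Let $\bar\Delta(\mathbf u)$ be the expected cost of the result, whether or not that result is feasible. This quantity is computable by convolution, and it equals $\Delta(\mathbf u)$ at integral points.

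Obtain $\mathbf x'\in\mathcal X$ from $\mathbf x$ by setting to zero every entry $x_{fi}<k_f/(\rho+1)$. We first show that $\bar\Delta(\mathbf x')\le\Psi(\mathbf x)$.

Fix $(f,i)$, and put $r=k_f-x'_{fi}$. Condition on the contacts and on all rounded entries except the entry $(f,i)$. Then $D_{fi}$ is an integer no larger than $\mu_{fi}(J_{fi}(\mathbf x))$. The function $(\,\cdot\,-D_{fi})^+$ is affine between consecutive integers, so the conditional expected cost is
$$
D_{fi}+\rho(r-D_{fi})^+\le\max\{\rho r,\ D_{fi}\}.
$$
If the entry $(f,i)$ was kept, then $\rho r=\rho(k_f-x_{fi})$. If it was set to zero, then $\rho r=\rho k_f\le(\rho+1)(k_f-x_{fi})$. Taking expectations and summing proves the claim.

We now apply pipage rounding [16], starting from $\mathbf u=\mathbf x'$. The nonintegral entries of $\mathbf u$ are the edges of a bipartite graph between files and users. Take a cycle or, if there is none, a path joining two leaves. Let $\mathbf e$ have entries $+1$ and $-1$ alternately along it, and $0$ elsewhere. Consider $\mathbf u+\alpha\mathbf e$ on the largest interval of $\alpha$ for which every entry stays between its present floor and ceiling.

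These points lie in $\mathcal X$. Indeed, the sum at an inner vertex does not change. The sum at a leaf stays at most the ceiling of its present value, and the capacities and budgets are integers.

Moreover, $\bar\Delta(\mathbf u+\alpha\mathbf e)$ is concave in $\alpha$. To see this, note that $\bar\Delta$ is a sum over files, and the term of a file is affine in each of its entries on the range considered. A file with at most one moving entry contributes an affine function of $\alpha$. Otherwise, it has two entries moving in opposite directions. The coefficient of $\alpha^2$ is then minus the expected mixed second difference of its cost in these two entries.

Fix the contacts and the other rounded entries. The quantity $D_{fi}$ is a sum of functions of single entries, so its mixed difference is zero. The quantity $N_{fi}$ is a convex function of $x_{fi}+D_{fi}$, which is a sum of nondecreasing functions of single entries. Its mixed difference is therefore nonnegative. This proves concavity.

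Consequently, one endpoint of the interval does not increase $\bar\Delta$. Moving there makes at least one more entry integral. After at most $UF$ moves, we reach the required $\hat{\mathbf x}$. A common denominator of $\mathbf x'$ remains one for all iterates, so their lengths stay polynomial. $\square$

### B. Algorithm Summary

The algorithm has four steps.

1. Replace the distributions of the $\mu_{fij}$ by rational approximations, as in Appendix B.
2. Compute $\mathbf x$ and $\Gamma$ by Lemma 2.
3. Set every entry $x_{fi}<k_f/(\rho+1)$ to zero.
4. Round the remaining entries as in Lemma 3.

**Theorem 3.** For every COCP instance with $\rho\ge1$ and every $\epsilon\in(0,1)$, this deterministic algorithm returns a feasible placement of cost at most $(\rho+1+\epsilon)\Delta^*$. Its running time is polynomial in the input length, $\max_fk_f$, $\max_{i,j}\lambda_{ij}T_\text{D}$, and $\log(1/\epsilon)$.

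*Proof:* For rational distributions, Lemmas 2 and 3 give
$$
\Delta(\hat{\mathbf x})\le\Psi(\mathbf x)\le(\rho+1)\Gamma\le(\rho+1)\Delta^* .
$$
By Appendix B, the first step adds at most $\epsilon$ to the ratio and respects the time bound. $\square$

## VI. Performance Evaluations

The evaluation in this section is analytical and concerns the worst case.

### A. Exact Thresholds

In COCP, a user pays for every segment it collects, including surplus ones. In the *stopping variant*, the user stops once it can recover the file. The D2D charge then applies only to $\min\{D_{fi},(k_f-x_{fi})^+\}$ segments. Let $\Delta'$ denote the resulting expected cost.

**Theorem 4.** Fix $\rho>1$. Each of the following problems has a polynomial-time $\rho$-approximation, and is NP-hard to approximate within any smaller constant:

- (i) COCP on separated instances;
- (ii) the stopping variant on arbitrary instances.

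*Proof:* Minimizing $R$ over $\mathcal X$ is a transportation problem with integral data, so an integral optimum $\mathbf x^0$ can be found in polynomial time. It satisfies $R(\mathbf x^0)=R^*$, and we may take $x^0_{fi}=0$ whenever $P_{fi}=0$.

(i) In a separated instance, $D(\mathbf x^0)=0$, so $\Delta(\mathbf x^0)=\delta_\text{N}R^*$. Every placement has $D+N\ge R$, so $\Delta^*\ge\delta_\text{D}R^*$. The hardness is Theorem 2.

(ii) Each missing segment is paid for exactly once. Hence $\delta_\text{D}R\le\Delta'\le\delta_\text{N}R$ for every placement, and $\mathbf x^0$ is a $\rho$-approximation. Since $\delta_\text{N}N\le\Delta'\le\Delta$, the proof of Theorem 2 applies to $\Delta'$ unchanged. $\square$

The placement $\mathbf x^0$ ignores the contact rates. In these two settings, knowledge of the mobility pattern therefore cannot improve the constant in a worst-case polynomial-time guarantee, unless P = NP.

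### B. Performance Comparison

The simulations of [1] use $\delta_\text{D}=1$ and $\delta_\text{N}=30$. For these prices, and assuming P ≠ NP, the approximation threshold of COCP lies between $30$ and $31$. The value $1+\rho/e$ suggested by maximum coverage is about $12$.

There is no conflict with the small gaps observed in [1]. Our hard instances have heterogeneous requests, many zero contact rates, and very large constants. Nor is there a conflict with constant-factor guarantees for the offloaded traffic, since local caches already serve a $1-1/L$ fraction of each requester's demand.

MAUU has no finite worst-case ratio, even for fixed $\rho$. Take two users who never meet, with $C_1=2$ and $C_2=1$, and two files with $k_f=S^f_\text{max}=1$. Let $P_{11}=1-p$, $P_{21}=p$, and $P_{22}=1$, where $0<p<1$. MAUU optimizes user 1 first and gives it both segments, at cost $\delta_\text{N}/2$. Giving file 2 to user 2 costs $p\delta_\text{N}/2$, so the ratio is at least $1/p$.

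## VII. Conclusions

The price ratio $\rho$ governs the approximability of COCP. For every fixed $\rho>1$, ratios below $\rho$ are NP-hard to achieve. The ratio $\rho+1+\epsilon$ is achievable in polynomial time in the sense of Section III-A. For separated instances and for the stopping variant, the threshold is exactly $\rho$.

Two questions remain. One is to locate the threshold of unrestricted COCP within $[\rho,\rho+1]$. The other is whether a better ratio is possible when all users share one request distribution, a case that our reduction does not cover.

## Appendix A

We prove Lemma 1.

(i) Let $\sigma$ satisfy every edge, and let $\mathcal T$ consist of the types $(v,(\sigma(v_1),\dots,\sigma(v_m)))$ with $v\in V^m$. For a uniform type in $\mathcal T$, the pairs $(v_h,w_h)$ are independent uniform edges. By regularity, the question in the view of a given shape is uniform among the questions of that shape. Wherever $s_h=2$, the answer has $a_h=\sigma(w_h)$. The answer is thus a function $a^*(q)$ of the question, which proves (i).

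(ii) Give each pair $\omega=(t,w)$ the mass $y(t)\Pr(w\mid t)$, where $w$ is the tuple of chosen neighbors. The total mass is $|y|$. Each $\omega$ determines one view of each shape. Call a shape *moderate* for $\omega$ if its view has $d_y\in[\eta,1/\eta]$.

The mass of those $\omega$ that produce the view $(q,a)$ is $d_y(q,a)/n_q$. Hence the left side of (3) is the sum, over $\omega$, of the mass of $\omega$ times the fraction of shapes that are moderate for it. By Fact 2, this fraction is below $\eta$ unless the moderate shapes contain a line. There are fewer than $4^m$ lines, and $4^m\cdot2\sqrt\xi\,\eta^{-3}=\eta$. It therefore suffices to prove the following claim.

*Claim.* For each line $s^0,s^1,s^2$, the mass of those $\omega$ for which all three shapes are moderate is at most $2\sqrt\xi\,\eta^{-3}|y|$.

Let $H$ be the set of coordinates on which the line varies. Let $c$ be the view of shape $s^0$, and put
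$$
b=\big(\pi_{v_hw_h}(\ell_h)\big)_{h\in H}.
$$
The view of shape $s^1$ can be identified with $(c,v_H)$, and the view of shape $s^2$ with $(c,w_H,b)$.

Fix a value of $c$ with $d_y(c)\in[\eta,1/\eta]$. Let $\Pr_c$ be the probability distribution of $\omega$ obtained by conditioning on this value. We show that, under $\Pr_c$, both $s^1$ and $s^2$ are moderate with probability at most $2\sqrt\xi\,\eta^{-3}$. Multiplying by the mass of $c$ and summing over $c$ then proves the claim.

Counting the questions of the three shapes gives
$$
d_y(c,v_H)=d_y(c)\,|V|^{|H|}\,{\Pr}_c(v_H),\qquad d_y(c,w_H,b)=d_y(c)\,|W|^{|H|}\,{\Pr}_c(w_H,b).
$$
Thus, if $s^1$ is moderate, then
$$
{\Pr}_c(v_H)\le\eta^{-2}|V|^{-|H|}. \tag{9}
$$
If $s^2$ is moderate, then $b$ belongs to the list
$$
\Lambda(w_H)=\big\{b'\in\Pi^H:\ {\Pr}_c(w_H,b')\ge\eta^2|W|^{-|H|}\big\}.
$$
The probabilities $\Pr_c(w_H,b')$ sum to one. So the average size of $\Lambda(w_H)$, for uniform $w_H\in W^H$, is at most $\eta^{-2}$.

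The view $c$ depends only on $t$ and on the neighbors chosen outside $H$. Hence, under $\Pr_c$ and given $(v_H,\ell_H)$, the $w_h$ with $h\in H$ are still independent uniform neighbors of the $v_h$.

Define a second experiment $\Pr'$. Draw $v_H$ uniformly. Draw $\ell_H$ from $\Pr_c(\,\cdot\mid v_H)$, or take a fixed value if this distribution is undefined. Then draw the neighbors $w_H$ independently and uniformly. The two experiments differ only in the distribution of $v_H$, so (9) gives
$$
{\Pr}_c(s^1\text{ and }s^2\text{ are moderate})\le\eta^{-2}\,{\Pr}'\big(b\in\Lambda(w_H)\big). \tag{10}
$$

Let $b'$ be a uniform element of $\Lambda(w_H)$, or a fixed value if the list is empty. Under $\Pr'$, the edges $(v_h,w_h)$ with $h\in H$ are independent and uniform. Also, $\ell_H$ is a function of $v_H$ and a random seed, and $b'$ is a function of $w_H$ and another seed, with both seeds independent of the edges.

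Choose one $h\in H$, and fix both seeds and the edges in all other coordinates. Then $\ell_h$ depends only on $v_h$, and $b'_h$ depends only on $w_h$. Together they form a labeling, and $b=b'$ implies that it satisfies the edge $(v_h,w_h)$. Therefore $\Pr'(b=b')\le\xi$.

For any $\kappa>0$, separate the lists of size at most $\kappa$ from the others. Since $w_H$ is uniform, Markov's inequality gives
$$
{\Pr}'\big(b\in\Lambda(w_H)\big)\le\kappa\,{\Pr}'(b=b')+{\Pr}'\big(|\Lambda(w_H)|>\kappa\big)\le\kappa\xi+\frac1{\eta^2\kappa}.
$$
With $\kappa=1/(\eta\sqrt\xi)$, the right side equals $2\sqrt\xi/\eta$. Substituting in (10) proves the claim, and with it the lemma. $\square$

## Appendix B

We justify the first step of the algorithm. Put $\gamma=\epsilon/(4U(\rho+1))$. Replace the distribution of each $\mu_{fij}$ by a rational distribution with the same support, changing each point probability by a factor between $1/(1+\gamma)$ and $1+\gamma$.

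Write $\lambda=\lambda_{ij}T_\text{D}$. If $\lambda=0$, no change is needed. Otherwise, each value in the support is attained by some contact count of at most $k_f$. Its probability is therefore at least $e^{-\lambda}\min(1,\lambda)^{k_f}/k_f!$. The number of binary digits required, and the time to compute them, are thus polynomial in the parameters of Theorem 3.

The expected cost of a request is a nonnegative combination of products of $U-1$ point probabilities. The cost of every placement therefore changes by a factor of at most $(1+\gamma)^U$ in either direction. A $(\rho+1)$-approximation for the modified instance has true ratio at most
$$
(\rho+1)(1+\gamma)^{2U}\le(\rho+1)e^{\epsilon/(2(\rho+1))}\le\rho+1+\epsilon .
$$
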